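# Shared-Load Multiway Cut: An Approximation Threshold Between Polylogarithmic and Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a min-max multiway cut problem in which a cut edge is paid for once, by any of the parts it meets, and the largest payment is minimized. For graphs, this asks for a contraction onto the terminals whose densest subgraph is as sparse as possible. Minimizing the average degree of the contraction has a constant-factor approximation, and minimizing its maximum degree has a logarithmic one. We show that the objective lying between these two is much harder than either.

For $n$-node hypergraphs of rank $r$, we give a randomized polynomial-time $2^{O(\sqrt{\log n\,\log(r\log n)})}$-approximation. Unless NP has randomized quasi-polynomial algorithms, no efficient algorithm beats $2^{\Omega(\sqrt{\log n\log r})}$, for efficiently computable $2\le r\le 2^{\log^{1-\epsilon}n}$. Under this assumption, the best ratio is $2^{(\log n)^{1/2+o(1)}}$ for graphs, and $2^{\Theta(\sqrt{\log n\log r})}$ for ranks $r\ge\log n$ in this range. The lower bound for graphs also applies to directed min-max multiway cut, even on acyclic graphs with unit capacities.

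## 1 Introduction

An instance of SHARED-LOAD MULTIWAY CUT consists of a graph or hypergraph $G=(V,E)$ on $n$ nodes, positive integer capacities $c(e)$, and terminals $x_1,\dots,x_k$. Each edge has at most $r$ nodes, where $2\le r\le n$ is the *rank*. A solution partitions $V$ into parts $S_1,\dots,S_k$ with $x_i\in S_i$. An edge that meets several parts is *cut*, and the solution divides its capacity among the parts it meets. The *load* of a part is the total it receives, and we minimize the maximum load. All our results also hold if each cut edge must be charged entirely to one part.

Svitkina and Tardos [19] introduced min-max multiway cut to place data on servers without overloading any of them. Terminals stand for servers, other nodes for data items, and edges for queries. Their objective charges a cut edge to both of its sides. Often, however, most of the work falls on one side. A join can run at either site, and a distributed transaction needs only one participant as its coordinator. When the system may choose that side, we get the shared-load problem. When the work must be done by the server that receives the request, we get DIRECTED MIN-MAX MULTIWAY CUT, which minimizes the maximum capacity of the arcs entering a part.

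For graphs, the objectives are easy to compare after contracting each part to a node. The traditional multiway cut problem minimizes the average degree of the contracted graph, and has a 2-approximation [7]. Min-max multiway cut minimizes its maximum degree. The $O(\log^3 n)$ ratio of [19] for that problem was improved to $O(\sqrt{\log n\log k})$ by Bansal et al. [3], and polylogarithmic ratios hold for every $\ell_p$ norm of the degrees [5]. By the classical orientation argument [12], the best maximum load for a given partition is half the largest average degree of a subgraph of the contraction. With no non-terminal nodes and indivisible edges, our problem is graph balancing [9].

The existing algorithms say little about shared load. A 2-approximate minimum multiway cut gives ratio $2k$, and we know of no earlier bound sublinear in $k$. The algorithms of [19, 3] cover the graph by sets of small boundary. In a solution of load $B$, however, a part may have boundary close to $kB$, provided its neighbors pay.

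**Our results.** In Section 2 we give a randomized polynomial-time algorithm with ratio
$$2^{O\left(\sqrt{\log n\,\log(r\log n)}\right)}.$$
It also handles a common storage limit for the servers, which it exceeds by at most a factor of 3.

In Section 3 we prove a lower bound of $2^{\Omega(\sqrt{\log n\log r})}$. It holds for every efficiently computable rank bound $2\le r(n)\le 2^{\log^{1-\epsilon}n}$ with fixed $\epsilon>0$, assuming that NP has no randomized quasi-polynomial algorithms. For graphs, the two exponents differ by a factor of $O(\sqrt{\log\log n})$. For $r\ge\log n$ they differ by a constant factor. In particular, for every fixed rational $\gamma\in(1/2,1)$, rank $2^{\lceil\log^{2\gamma-1}n\rceil}$ gives a problem whose threshold, under the same assumption, is $2^{\Theta(\log^\gamma n)}$.

The reduction for graphs gives the same $2^{\Omega(\sqrt{\log n})}$ bound for directed min-max multiway cut. So the polylogarithmic guarantee of [19] does not survive when requests have directions. We do not have a matching algorithm for the directed problem, and our results do not change the known ratio for the original objective of [19].

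The main new tool is a family of valid inequalities. They force any set of edges to have most of its fractional cut cost near balls that are cheap to cut out. We use them in the round-or-cut framework of Carr et al. [4]. From [19] we take the plan of first making many pieces and then distributing them among the terminals, and the use of isolated terminals as bins in reductions.

## 2 Shared-Load Multiway Cut in Graphs and Hypergraphs

### 2.1 Approximation Algorithm

Suppose that we are given $B>0$ such that a solution of load at most $B$ exists. That solution cuts total capacity at most $kB$, and standard rounding finds a cut of comparable cost. The trouble is that the cut edges may be concentrated between a few parts.

We relieve such an edge by carving a small piece around one of its nodes and letting that piece pay. This cuts further edges, which may need relief in turn. We will arrange the edges in $L$ levels so that the process only moves to lower levels. Each level multiplies the total cost by $(r\log n)^{O(1)}$, and each piece pays roughly $n^{1/L}B$. Balancing the two losses gives the ratio.

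Logarithms are base 2. We assume that $n$ exceeds a suitable absolute constant, since smaller instances can be solved by enumeration. A *scale* is a power of two in $[n^{-30},1/4]$. Let $s\le30\log n$ be the number of scales, and put
$$z=\log(r\log n),\qquad L=\left\lceil\sqrt{(\log n)/z}\,\right\rceil,\qquad R=\lceil n^{1/L}\rceil,$$
$$g=\lfloor\log n\rfloor+1,\qquad \beta=8sRB,\qquad \Lambda=1+108rsg^2 .$$
We have $\Lambda\le 2^{4z}$ and $z\le2\log n$, so
$$\Lambda^{L+1}\le 2^{16\sqrt{z\log n}}\le n^{23}. \tag{1}$$

By a *metric* we mean a pseudometric $d$ on $V$ with values in $[0,1]$ in which distinct terminals are at distance 1. For $Y\subseteq V$, and in particular for an edge, $d(Y)$ is the diameter of $Y$. Write $\mathrm{ball}(v,\rho)=\{u:d(u,v)\le\rho\}$. A set $A$ *splits* $Y$ if it contains some but not all nodes of $Y$.

An edge is *long* if $d(e)\ge 8rn^{-30}$, and *short* otherwise. Each long edge has a unique scale $\rho_e$ with
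$$4r\rho_e<d(e)\le 8r\rho_e .$$
For a set $F$ of long edges, define a weight and a measure on the nodes by
$$w(F)=\sum_{e\in F}c(e)\rho_e,\qquad \mu_F(u)=\sum_{e\in F:\,u\in e}c(e)\rho_e .$$
Note that $\mu_F(V)\le r\,w(F)$.

**Definition 1.** *A node $v$ is* light *for $F$ at scale $\rho$ if $\mu_F(\mathrm{ball}(v,\rho))\le\beta\rho$. A* witness *for $e\in F$ is a pair $(v,\rho)$ such that $v\in e$, $\rho\ge\rho_e$, and $v$ is light for $F$ at scale $\rho$. Let $F'$ consist of the edges of $F$ that have no witness.*

*Let $F_1$ be the set of all long edges, and let $F_{j+1}=F_j'$. The edges of $F_j\setminus F_{j+1}$ have* level *$j$. The metric is* layered *if $\sum_e c(e)d(e)\le kB$ and $F_{L+1}=\emptyset$.*

The algorithm uses two subroutines. We establish the first in Section 2.2.

**Lemma 1.** *In polynomial time we can either find a layered metric or conclude that no solution has load at most $B$.*

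The second combines the standard network decomposition [2, 16] with a random choice of radius, as in region growing [10].

**Lemma 2.** *For every $j\le L+1$ and scale $\rho$, we can efficiently sample a family $\mathcal A_{j,\rho}$ of at most $n$ sets with the following properties.*

*(a) The family covers all nodes that are light for $F_j$ at scale $\rho$, and each set lies in a ball of radius $\rho$.*

*(b) The edges of $F_j$ split by any one set have total capacity at most $48rg\beta$.*

*(c) For each fixed $Y\subseteq V$, some set splits $Y$ with probability at most $6g^2d(Y)/\rho$.*

*Proof.* Let $\Delta=\rho/g$. We group the light nodes into clusters, in rounds. At the start of a round, all unclustered light nodes are available. Pick an available node $v$, and take the least $i\ge0$ such that $\mathrm{ball}(v,(i+1)\Delta)$ has at most twice as many available nodes as $\mathrm{ball}(v,i\Delta)$. Then $i\le g-1$. The available nodes of the smaller ball become a cluster, and all nodes of the larger ball become unavailable for this round. Repeat until no node is available.

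Clusters of one round are more than $\Delta$ apart. Each round clusters at least half of the remaining light nodes, so there are at most $g$ rounds.

For a cluster $Q$ with center $v$ and for $\theta\in[0,\Delta/3]$, let $Q_\theta$ be the set of nodes within distance $\theta$ of $Q$. It lies in $\mathrm{ball}(v,\rho)$. The values of $\theta$ for which $Q_\theta$ splits a given $Y$ form an interval of length at most $d(Y)$.

Since $v$ is light, the edges of $F_j$ meeting $\mathrm{ball}(v,\rho)$ satisfy $\sum c(e)d(e)\le 8r\beta\rho$. For uniform $\theta$, the expected capacity of the edges of $F_j$ split by $Q_\theta$ is therefore at most $24rg\beta$. So at least half of the values of $\theta$ satisfy (b). Choose $\theta$ uniformly among these, and put $Q_\theta$ in the family. This gives (a) and (b), and $\theta$ has density at most $6/\Delta$.

Property (c) is trivial if $d(Y)>\Delta/3$. Otherwise, at most one cluster of each round is within distance $\Delta/3$ of $Y$. The probability is then at most $g\cdot 6d(Y)/\Delta$. □

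The algorithm appears in Figure 1. The sets in $\mathcal A_{j,\rho}$ are said to have level $j$ and scale $\rho$, and sets from different families are treated as distinct.

> 1. Find a layered metric. Independently sample $\mathcal A_{j,\rho}$ for all $j\le L$ and all scales $\rho$, and also $\mathcal A_{L+1,1/4}$.
> 2. For each $j\le L$ and each edge $e$ of level $j$, fix a witness $(v,\rho)$ with respect to $F_j$. Let $A(e)$ be the first set of $\mathcal A_{j,\rho}$ containing $v$.
> 3. Mark all sets of $\mathcal A_{L+1,1/4}$ *active*. For $j=L,\dots,1$, mark $A(e)$ active for every edge $e$ of level $j$ that is split by an active set of level greater than $j$.
> 4. List the active sets by nondecreasing level. The *piece* of a set consists of its nodes that belong to no earlier active set. Charge each edge that meets several pieces to the first piece it meets.
> 5. Give each terminal the piece containing it. Give out the other pieces one at a time, each to a terminal whose pieces currently have the least total charge.

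**Fig. 1.** Shared-load multiway cut algorithm

**Theorem 1.** SHARED-LOAD MULTIWAY CUT *has a randomized polynomial-time $2^{O(\sqrt{\log n\,\log(r\log n)})}$-approximation algorithm. Its output charges each cut edge to a single part.*

The main point of the analysis is to control the chain of activations in step 3. We do this by following the chain backwards.

**Lemma 3.** *For each fixed $Y\subseteq V$, some active set splits $Y$ with probability at most $\Lambda^{L+1}d(Y)$.*

*Proof.* Let $Y_0=Y$. For $j=1,\dots,L$, obtain $Y_j$ from $Y_{j-1}$ by adding the nodes of every level-$j$ edge $e$ for which $A(e)$ splits $Y_{j-1}$, whether or not $A(e)$ is active. Thus $Y_j$ depends only on the random choices at levels up to $j$.

If $A(e)$ has scale $\rho$ and splits $Y_{j-1}$, then it meets both $e$ and $Y_{j-1}$. Every node of $e$ is then within distance $2\rho+8r\rho\le9r\rho$ of $Y_{j-1}$. Hence $d(Y_j)\le d(Y_{j-1})+18r\rho^*$, where $\rho^*$ is the largest scale of a level-$j$ set splitting $Y_{j-1}$, or 0 if there is none. By Lemma 2(c),
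$$\mathbf E[\rho^*\mid Y_{j-1}]\le\sum_\rho\rho\cdot\frac{6g^2d(Y_{j-1})}{\rho}=6sg^2d(Y_{j-1}).$$
It follows that $\mathbf E[d(Y_L)]\le\Lambda^Ld(Y)$.

Suppose that an active set of level $j\le L$ splits $Y_{j-1}$. This set equals $A(e)$ for some edge $e$ that is split by an active set of a level $j'>j$. Since $e\subseteq Y_j\subseteq Y_{j'-1}$, the latter set splits $Y_{j'-1}$.

An active set that splits $Y$ splits every $Y_j$. If there is one, repeating the last step shows that a set of level $L+1$ splits $Y_L$. By Lemma 2(c), this has probability at most $24g^2\,\mathbf E[d(Y_L)]\le\Lambda^{L+1}d(Y)$. □

*Proof (of Theorem 1).* The optimum is zero exactly when no connected component contains two terminals. Otherwise it lies between $1/n$ and $\sum_ec(e)$. By trying powers of two, we may assume that $B$ is at least the optimum and at most twice the optimum.

Since $F_{L+1}=\emptyset$, every node is light for $F_{L+1}$. So the active sets cover $V$, and the pieces form a partition. Each piece has diameter at most $1/2$ and thus contains at most one terminal.

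By Lemma 3 and Markov's inequality, with probability at least $3/4$ the edges split by active sets have total capacity at most $4\Lambda^{L+1}kB$. If a short edge is split, so is a pair of nodes at distance below $8n^{-29}$. By Lemma 3, (1), and a union bound over pairs, this has probability at most $4n^{-4}\le1/4$. So with probability at least $1/2$ the capacity bound holds and no active set splits a short edge. Both conditions can be checked, and we repeat until they hold.

Let $e$ be charged to the piece of a set $A$ of level $j$. No earlier active set meets $e$, since otherwise $e$ would meet an earlier piece. As $e$ meets several pieces, $A$ splits $e$, and so $e$ is long. If the level of $e$ were below $j$, then $A(e)$ would be an earlier active set meeting $e$. Therefore $e\in F_j$, and Lemma 2(b) bounds the charge of the piece by $48rg\beta$.

Set
$$\alpha=\max\{48rg\beta/B,\ 4\Lambda^{L+1}\}=2^{O(\sqrt{z\log n})}.$$
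Every piece has charge at most $\alpha B$, and the charges sum to at most $\alpha kB$. A terminal chosen for having the least charge in step 5 thus has at most $\alpha B$ at that moment, so no terminal ends with more than $2\alpha B$. Finally, each edge cut by the resulting partition has been charged to a part that it meets. □

The same method accommodates storage limits. With isolated terminals of size zero, the next statement covers balanced $k$-partitioning.

**Theorem 2.** *Suppose that nodes have sizes $a(v)\ge0$, and that we are given $B,U>0$ such that some solution has load at most $B$ and parts of size at most $U$. In randomized polynomial time we can find a solution with load $2^{O(\sqrt{\log n\,\log(r\log n)})}B$ and parts of size at most $3U$.*

*Proof.* In the proof of Lemma 1, also require $\sum_ua(u)(1-d(u,v))\le U$ for every $v$. The assumed solution satisfies these inequalities. Every ball of radius $1/4$, and hence every piece, now has size at most $4U/3$.

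Give each piece the weight $\text{charge}/(3\alpha B)+\text{size}/U$. Each weight is at most $5/3$, and the weights sum to at most $4k/3$. Running step 5 with these weights leaves every terminal with weight at most 3. Its size is then at most $3U$, and its load at most $9\alpha B$. □

### 2.2 Algorithm for Finding a Layered Metric

For a solution of load at most $B$, let $\chi(u,v)$ be 1 if $u$ and $v$ are in different parts, and 0 otherwise. Call a linear inequality in variables $y(u,v)$ *valid* if every such $\chi$ satisfies it.

**Lemma 4.** *Let $d$ be a metric and $F$ a set of long edges with $w(F')>w(F)/R$. In polynomial time we can find a valid inequality violated by $d$. Its encoding length is polynomial in that of the instance and $B$, independently of $d$.*

*Proof.* Write $\mu=\mu_F$. For each scale $\rho$, let
$$H_\rho=\bigcup\{e\in F':\rho_e\le\rho\},\qquad U_\rho=\bigcup_{v\in H_\rho}\mathrm{ball}(v,\rho).$$
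Both sets grow with $\rho$. No node of $H_\rho$ is light at scale $\rho$, because edges of $F'$ have no witness.

For each $u\in U_\rho$, fix a ball $W=\mathrm{ball}(v,\rho)$ with $v\in H_\rho$ that contains $u$, taking $v=u$ if $u\in H_\rho$. Then $W\subseteq U_\rho$ and $\mu(W)>\beta\rho$. Define the linear form
$$\ell_{u,\rho}(y)=\frac1{\mu(W)}\sum_{u'\in W}\mu(u')\,y(u,u').$$
We always have $\ell_{u,\rho}(d)\le2\rho$, and $\ell_{u,\rho}(d)\le\rho$ when $u\in H_\rho$. Put
$$T(y)=\frac{8\mu(V)}\beta+\sum_{\rho<1/4}\frac4{\beta\rho}\sum_{u\in U_\rho}\mu(u)\,\ell_{u,2\rho}(y).$$
For each edge choose $a_e,b_e\in e$ with $d(a_e,b_e)=d(e)$. Our inequality is
$$\sum_{e\in F'}c(e)\,y(a_e,b_e)\ \le\ 2\sum_{e\in F'}c(e)\sum_{u\in e}\ell_{u,\rho_e}(y)\ +\ B\cdot T(y). \tag{2}$$

To see that it is valid, fix a solution of load at most $B$. Call a part $S$ *thick at $\rho$* if $\mu(S\cap U_\rho)\ge\beta\rho/2$, and *thick* if this holds at some scale. A part that is not thick at $\rho$ holds less than half the measure of each chosen ball of radius $\rho$. Hence
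$$u\in S\cap U_\rho\ \text{ and }\ S\text{ not thick at }\rho\quad\Longrightarrow\quad\ell_{u,\rho}(\chi)\ge\tfrac12. \tag{3}$$

We claim that there are at most $T(\chi)$ thick parts. At most $8\mu(V)/\beta$ parts are thick at $1/4$. For any other thick part $S$, let $\rho$ be the largest scale at which it is thick. By (3), each $u\in S\cap U_\rho\subseteq U_{2\rho}$ has $\ell_{u,2\rho}(\chi)\ge1/2$. These nodes contribute at least $\frac4{\beta\rho}\cdot\frac{\beta\rho}2\cdot\frac12=1$ to the double sum in $T(\chi)$. The parts are disjoint, so the claim follows.

Now consider the cut edges of $F'$. Those that meet only thick parts are paid for by thick parts, so their total capacity is at most $B\cdot T(\chi)$. Any other cut edge $e\in F'$ has a node $u\in H_{\rho_e}$ in a part that is not thick, and (3) gives $2\ell_{u,\rho_e}(\chi)\ge1$. So (2) is valid.

At $y=d$, the left side of (2) is at least $4r\,w(F')$, and the first term on the right is at most $2r\,w(F')$. Since $\ell_{u,2\rho}(d)\le4\rho$,
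$$B\cdot T(d)\le\frac{16sB\,\mu(V)}\beta\le\frac{2r\,w(F)}R<2r\,w(F').$$
Thus $d$ violates (2). The coefficients are built from capacities, scales, $B$ and $\beta$, and $d$ serves only to select among them. This bounds the encoding length. □

*Proof (of Lemma 1).* We run the ellipsoid method. At a query point $d$, first check the linear conditions that define a metric. Then check the valid inequality $\sum_ec(e)y(a_e,b_e)\le kB$, where $a_e,b_e$ realize the diameter of $e$ under $d$. Finally, compute $F_1,\dots,F_{L+1}$ and check that $w(F_{j+1})\le w(F_j)/R$ for each $j\le L$. If a check fails, return a violated valid inequality, using Lemma 4 for the last check.

All returned inequalities have polynomially bounded encoding length. So in polynomial time the ellipsoid method [11] either reaches a point that passes every check, or proves the returned inequalities infeasible. In the second case, no solution has load at most $B$.

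If $d$ passes, then $w(F_1)\le kB/(4r)$. Since $k\le R^L$,
$$\mu_{F_L}(V)\le r\,w(F_L)\le\frac{kB}{4R^{L-1}}\le\frac\beta4 .$$
Every node is therefore light for $F_L$ at scale $1/4$. Hence $F_{L+1}=\emptyset$, and $d$ is layered. □

## 3 Hardness of Approximation

The algorithm loses a factor at every level. We now build instances in which such a loss is unavoidable, by composing a hard problem with itself. Self-composition is a familiar way to amplify a gap [14], and Chuzhoy, Kim and Nimavat [6] used a recursive construction to obtain $2^{\Omega(\sqrt{\log n})}$ hardness for node-disjoint paths. Here the composition must remain sound even when the load bound is exceeded by the full amplified gap.

Write BPQP for randomized time $2^{(\log n)^{O(1)}}$ with bounded error. Both of our reductions are deterministic.

### 3.1 Graphs and Directed Graphs

**Theorem 3.** *Consider* SHARED-LOAD MULTIWAY CUT *on unit-capacity graphs, and* DIRECTED MIN-MAX MULTIWAY CUT *on unit-capacity acyclic digraphs. Both are NP-hard to approximate within any constant. For some constant $c>0$, neither has a randomized polynomial-time $2^{c\sqrt{\log n}}$-approximation unless $\mathrm{NP}\subseteq\mathrm{BPQP}$.*

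We reduce from VERTEX COVER. Håstad [13] showed that, for a graph $H$ on $h$ nodes, it is NP-hard to distinguish the *yes* case, where some vertex cover has at most $0.76h$ nodes, from the *no* case, where every vertex cover has at least $0.87h$. By taking disjoint copies we may assume $h>100$. Choose a prime $q$ with $h^2\le q\le2h^2$, and let
$$N=hq^2,\qquad M=q^2/100,\qquad B=hq .$$

**Lemma 5.** *We can construct in polynomial time a graph $J$ with $N$ nodes and maximum degree less than $B$ such that the following holds. In the yes case, $J$ has a vertex cover of size at most $0.76N$. In the no case, if every component of $J-Z$ has fewer than $M$ nodes, then $|Z|\ge0.84N$.*

*Proof.* Replace each node of $H$ by a *cloud*, a copy of $\mathbb Z_q^2$. For each edge $uv$ of $H$, with its ends in a fixed order, join $(a,b)$ in the cloud of $u$ to $(x,y)$ in the cloud of $v$ whenever $y=ax+b$. Degrees are at most $(h-1)q$, and the clouds of a vertex cover of $H$ form a vertex cover of $J$.

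Any two sets $P,Q$ of size at least $M$, in the clouds of $u$ and $v$ respectively, are joined by an edge. Indeed, for uniformly random $(a,b)$, the values $ax+b$ for $x\in\mathbb Z_q$ are uniform and pairwise independent. The number of neighbors of $(a,b)$ in $Q$ thus has mean $|Q|/q$ and variance at most $|Q|/q$. By Chebyshev's inequality it is zero with probability at most $100/q<1/100$, so it is nonzero for some member of $P$.

Suppose that all components of $J-Z$ have fewer than $M$ nodes, and that two adjacent clouds each keep at least $3M$ nodes. Collect components until their union first has at least $M$ nodes in one of the two clouds. It then has fewer than $2M$ in the other. More than $M$ surviving nodes of that other cloud lie outside the union and have no edge to it, contradicting the previous paragraph.

So the clouds that keep fewer than $3M$ nodes correspond to a vertex cover of $H$. In the no case this gives $|Z|\ge0.87\cdot0.97N\ge0.84N$. □

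*Proof (of Theorem 3).* Fix an integer $L\ge2$, unrelated to the parameter of Section 2. Create a node for each string over $V(J)$ of length $1,\dots,L$. For each string $\sigma$ of length $0,\dots,L-1$, its *group* is the set of its children, $C_\sigma=\{\sigma a:a\in V(J)\}$.

Every group has exactly $B$ *anchors*, each with a unit arc to every member of the group.

- The anchors for the empty string are $B$ new nodes, two of which are terminals.
- The anchors of $C_{\tau a}$ are the node $\tau a$ itself, one *link* node for each edge $ab$ of $J$, and enough new nodes to reach $B$. The link node for $ab$ is shared by $C_{\tau a}$ and $C_{\tau b}$.

Add $K=\lceil2N(0.76N)^{L-1}\rceil$ isolated terminals, so that $k=K+2\le3N(0.76N)^{L-1}$. The digraph is acyclic and has $h^{O(L)}$ nodes. String nodes have in-degree $B$, and all other nodes have in-degree 0.

Charging each cut arc to its head turns a directed solution into a shared-load solution of the same value on the underlying graph. It therefore suffices to analyze the directed problem in the yes case and the shared-load problem in the no case.

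*Yes case.* Let $Z$ be a vertex cover of $J$ with $|Z|\le0.76N$. Call a string *open* if it has length at most $L-1$ and all its letters are in $Z$. Make one piece for every child $\sigma$ of an open string. If $\sigma$ is open, the piece is $\{\sigma\}$. Otherwise it consists of all strings with prefix $\sigma$, together with all anchors of their groups.

Each string node lies in exactly one piece. Consider a link node shared by $C_{\tau a}$ and $C_{\tau b}$. If $\tau$ is open, then one of $\tau a,\tau b$ is open. If $\tau$ is not open, then both lie in one piece. Either way the link node is in at most one piece, so the pieces are disjoint.

The only arcs entering the piece of $\sigma$ are the $B$ arcs into $\sigma$. There are at most $N\sum_{i<L}(0.76N)^i\le K$ pieces, so each can have its own isolated terminal. The remaining non-terminal nodes have in-degree 0 and can be placed anywhere. The maximum load is at most $B$.

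*No case.* Take a solution of maximum load $\lambda$, and suppose $\lambda<M/2$. Edges between two parts are paid for by those two parts, so there are fewer than $M$ of them. Call $\sigma$ *intact* if some part contains at least $M$ members of $C_\sigma$. All anchors of $C_\sigma$ must then lie in that part. In particular, the empty string is not intact.

Let $\tau$ be a string of length at most $L-2$ that is not intact, and let $Z=\{a:\tau a\text{ is not intact}\}$. For every edge $ab$ of $J-Z$, both $\tau a$ and $\tau b$ lie in the part of their link node. A component of $J-Z$ with at least $M$ nodes would thus make $\tau$ intact. By Lemma 5, $|Z|\ge0.84N$.

By induction, at least $(0.84N)^{L-1}$ strings of length $L-1$ are not intact. For each of them, every anchor has more than $N-M\ge0.99N$ cut edges into the group. Hence $k\lambda\ge0.99NB(0.84N)^{L-1}$, which gives $\lambda\ge0.3\cdot1.1^LB$. Allowing also for $\lambda\ge M/2$, every solution satisfies
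$$\lambda/B\ \ge\ \min\{h/200,\ 0.3\cdot1.1^L\}.$$

For constant $L$ the reduction takes polynomial time, and the gap can be made larger than any constant. For $L=\lceil\log_{1.1}h\rceil$ we have $n=2^{O(\log^2h)}$, and the gap is $h/200=2^{\Omega(\sqrt{\log n})}$. □

### 3.2 Hypergraphs

An edge with many nodes has many possible payers. This lets us gain a factor of $r^{\Omega(1)}$ at each level, in place of a constant.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon<1$, and let $r(n)$ be computable in time polynomial in $n$, with $2\le r(n)\le2^{\log^{1-\epsilon}n}$ for large $n$. Unless $\mathrm{NP}\subseteq\mathrm{BPQP}$,* SHARED-LOAD MULTIWAY CUT *on $n$-node hypergraphs of rank at most $r(n)$ has no randomized polynomial-time $2^{c\sqrt{\log n\log r(n)}}$-approximation.*

We use LABEL COVER in the following form, which follows from the PCP theorem [1] and parallel repetition [18]. There is a constant $\eta\in(0,1]$ such that, given a 3SAT formula of size $m$ and an integer $t\ge1$, one can construct in time $m^{O(t)}$ a regular bipartite graph, a set of $7^t$ labels, and between 1 and $7^t$ allowed label pairs for each edge. If the formula is satisfiable, some labeling gives every edge an allowed pair. Otherwise, no labeling does so for more than a $2^{-\eta t}$ fraction of the edges. (The usual construction is biregular. Copying nodes to equalize the two sides makes it regular and preserves its value.)

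Let $\nu$ be the number of nodes of this graph, and let $D$ be $7^t$ times its number of edges. A *variable* is a pair consisting of a node and a label. A set of variables is a *cover* if it contains an allowed pair for every edge. In the satisfiable case there is a cover of size $\nu$.

For the unsatisfiable case we recall a standard argument (see [15]). Suppose that a cover has size $\Gamma'\nu$. At most $\nu/4$ nodes have more than $4\Gamma'$ labels, and they touch at most half of the edges. Choosing one of its labels at random for each node satisfies, in expectation, at least a $1/(32\Gamma'^2)$ fraction of the edges. So for $t$ above an absolute constant, every cover has size at least $\Gamma\nu$, where $\Gamma=2^{\eta t/4}$.

*Proof (of Theorem 4).* First let $r$ exceed a large absolute constant, set $t=\lfloor\log_7(r-2)\rfloor$, and fix an integer $L\ge1$. We compose the label cover instance with itself $L$ times, viewing it as a monotone formula as in [8]. The result is a system of *gates* of depths $0,\dots,2L$. Each gate of depth below $2L$ has *clauses*, which are sets of gates of the next depth.

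- The gates of depth $2i$ are the strings of $i$ variables. The empty string is the root.
- For $i<L$, a gate $\sigma$ of depth $2i$ has one clause for each label cover edge. It contains a gate $(\sigma,x,x')$ of depth $2i+1$ for each pair of variables $x,x'$ allowed on that edge.
- The gate $(\sigma,x,x')$ has the two clauses $\{\sigma x\}$ and $\{\sigma x'\}$.

Each gate belongs to at most $D$ clauses. Call a set of gates *closed* if it contains the root and meets every clause of each of its members.

If a closed set contains a string $\sigma$ of length below $L$, then the variables $x$ for which it contains $\sigma x$ form a cover. In the unsatisfiable case, every closed set therefore has at least $(\Gamma\nu)^L$ gates of depth $2L$. In the satisfiable case, using one satisfying labeling throughout gives a closed set with $\nu^L$ gates of depth $2L$, and at most $D\nu^L$ gates of every other depth.

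Let $M=2D\lceil\Gamma^L\rceil$. The hypergraph has a *hub* node $o$, and *ports* $p[1],\dots,p[M^j]$ for each gate $p$ of depth $j$. For each clause $C$ of $p$, each $i\le M^j$ and each $i'\le M^{j+1}$, it has the edge
$$\{o,\ p[i]\}\cup\{p'[i']:p'\in C\}\qquad\text{of capacity }M^{-j}.$$
Each port of depth $2L$ is also joined to $o$ by an edge of capacity $D$. The rank is at most $r$, and the capacities can be scaled to integers. The terminals are $o$, the single port of the root, and $K=2\nu^LM^{2L}$ isolated nodes.

*Satisfiable case.* Take the closed set above. Its gates have at most $\nu^LM^{2L}(1+2D/M)\le K$ ports. Place each of these ports in a separate part, and place all other ports with the hub.

Consider a cut edge arising from a clause $C$ of $p$. It contains a port of a gate in the closed set. If that gate is $p$, then $C$ also has a gate in the closed set. So in either case we can charge the edge to a separated port $p'[i']$ with $p'\in C$.

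A port of depth $j+1$ receives at most $D\cdot M^j\cdot M^{-j}=D$ in this way. A separated port of depth $2L$ also pays for its edge to the hub. The maximum load is at most $2D$.

*Unsatisfiable case.* Take a solution of maximum load $\lambda$, and suppose $\lambda<M/4$. Call a gate *broken* if more than a $1/(2r)$ fraction of its ports lie outside the part of the hub. The root is broken.

We claim that the broken gates form a closed set. Otherwise, some broken gate $p$ of depth $j$ has a clause $C$ with no broken gate. Choose a port $p[i]$ outside the part of the hub. For at least half of the indices $i'$, all the ports $p'[i']$ with $p'\in C$ are with the hub. The corresponding edges meet exactly the same two parts, and their total capacity is at least $M/2$. This contradicts $\lambda<M/4$.

Thus at least $(\Gamma\nu)^L$ gates of depth $2L$ are broken. Their edges to the hub give $k\lambda\ge(\Gamma\nu)^LM^{2L}D/(2r)$. Since $k\le4\nu^LM^{2L}$, we obtain $\lambda\ge\Gamma^LD/(8r)$. This bound also holds when $\lambda\ge M/4$. The gap between the two cases is therefore at least $\Gamma^L/(16r)$.

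*Parameters.* If $L\ge\log m$, the instance has size at most $2^{C_0tL^2}$ for an absolute constant $C_0$. Given $m$, let
$$\log n=\lceil\log m\rceil^{\lceil3/\epsilon\rceil},\qquad r=r(n),\qquad L=\left\lfloor\sqrt{\log n/(C_0t)}\right\rfloor .$$
Since $t\le\log^{1-\epsilon}n$, we have $L\ge\log m$ for large $m$. Pad the instance with isolated non-terminal nodes until it has $n$ nodes. The reduction takes quasi-polynomial time, and its gap is
$$\Gamma^L/(16r)=2^{\Omega(tL)}=2^{\Omega(\sqrt{\log n\log r})}.$$

If instead $r(n)$ is below the absolute constant assumed at the start, use the construction of Theorem 3. Take enough disjoint copies of the vertex cover instance that $h=2^{\Theta(\sqrt{\log n})}$ while the resulting graph still has at most $n$ nodes, and pad as before. The gap is $2^{\Omega(\sqrt{\log n})}$, which suffices for bounded $r$. □

**Remark.** The algorithm always charges an edge to a single part, and so do the good solutions in both reductions. The lower bounds on the load allow arbitrary division. This is why all our results hold in both models. For a fixed partition, the choice of payers is a scheduling problem with a 2-approximation [17], so the difficulty lies in choosing the partition.
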